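\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Value of Feedback in Misspecified Saddle Point Problems\\ with Multiple Learning Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
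\maketitle

\begin{abstract}
We consider misspecified saddle point problems in which the learning problem has multiple solutions and the decision must perform well against the worst of them. Existing methods interleave learning and optimization at every iteration. We determine what this interleaving is worth. Suppose that the learning solution set has dimension at most $k\ge2$, and that the optimizer may report back to the learner $r$ times. For fixed dimensions and fixed $r$, the number of bits that the two must exchange to find an $\epsilon$-optimal decision is $\Theta(\epsilon^{-1/\alpha})$, where
\[
\alpha=\frac{2(2r+1)}{k-1}-\frac{4}{(k-1)^2}\Big(1-\Big(\frac{k+1}{2k}\Big)^{r}\Big).
\]
For $k=2$, learning first and optimizing afterwards costs $\epsilon^{-1/2}$, one round of feedback costs $\epsilon^{-1/5}$, and two rounds cost $\epsilon^{-4/33}$. The geometric term arises because the magnitude of the multiplier of the learning constraint is unknown. The upper bound is attained by a deterministic protocol. The lower bound holds for randomized protocols with unlimited local computation. Up to a logarithm, it also bounds the number of oracle calls of any method that returns to the learning problem only $r$ times.
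\end{abstract}

\section{Introduction}\label{sec:intro}

A misspecified saddle point (SP) problem is a min-max problem with a parameter that has to be obtained from a separate learning problem. If the data do not identify this parameter, the learning problem has a whole set of solutions. For this case, Ahmadi and Yazdandoost Hamedani \cite{AYH} study the pessimistic problem
\begin{equation}\label{eq:main}
\begin{aligned}
&(Optimization):\quad V\triangleq\min_{x}\max_{y}\max_{\theta\in\Xi^*}\ f(x)+g_1(x,\theta)+g_2(x,y)-h(y),\\
&(Learning):\qquad\quad \Xi^*\triangleq\argmin_{\theta\in\Xi}\ell(\theta),
\end{aligned}
\end{equation}
where $f,h,\ell$ are convex, $g_1,g_2$ are convex-concave, and $\Xi\subseteq\R^d$.

The literature distinguishes \emph{sequential} methods, which finish learning before they optimize, from \emph{simultaneous} methods, which interleave the two tasks. If $\Xi^*$ is a point, the distinction concerns only scheduling. The learner needs nothing from the optimizer, and one accurate estimate is all that it has to hand over. The situation changes when $\Xi^*$ is larger. The worst parameter depends on the decision, so the learner does not know which part of $\Xi^*$ matters. Accordingly, in \cite[Algorithm 4]{AYH} the current decision enters every update of $\theta$. This leads to the following question.
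\begin{quote}
\emph{How much information must pass between learning and optimization if the optimizer can report back to the learner only $r$ times?}
\end{quote}
The case $r=0$ is the sequential approach, and unrestricted $r$ is the simultaneous approach. We answer the question for every $r$ and every fixed dimension of $\Xi^*$.

\subsection{Literature Review}

\paragraph{Misspecified Problems.}
Simultaneous schemes have been analyzed for convex programs and variational inequalities \cite{AS,JS}, for conic programs \cite{AAS}, and for variational inequalities with nonlinear constraints \cite{Dey}. In these works the learner runs independently of the optimizer. A numerical comparison with sequential schemes is given in \cite{AAS}. The pessimistic treatment of multiple learning solutions appears in \cite{YLL}, and \cite{AYH} extends it to SP problems. Both state $\mathcal O(1/\sqrt K)$ rates for methods that exchange information in each of their $K$ iterations. We know of no result for \eqref{eq:main} with a limited number of exchanges.

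\paragraph{Communication in Convex Optimization.}
This subject goes back to Tsitsiklis and Luo \cite{TL}. With unrestricted rounds, cutting plane methods need only logarithmically many bits in fixed dimension \cite{VWW}. In high dimension, lower bounds on the number of rounds are proved in \cite{ArS,LRS} for methods that satisfy span conditions. At the other extreme, the entropy bounds of Dudley \cite{Dud} and Bronshtein \cite{Bro} show that describing a $k$-dimensional convex body to accuracy $\epsilon$ takes $\Theta(\epsilon^{-(k-1)/2})$ bits. The case $r=0$ of our result is essentially this fact.

\paragraph{Tradeoffs between Rounds and Bits.}
The closest results concern exact problems with $n$ constraints or points. Assadi, Karpov and Zhang \cite{AKZ} solve $k$-dimensional linear programs with about $n^{1/s}$ bits in $\mathcal O(ks)$ rounds, and prove a lower bound of about $n^{1/(2s)}$ for $s$ rounds in the plane. Kane, Livni, Moran and Yehudayoff \cite{KLMY} prove a lower bound of about $n^{1/s}$ for planar convex set disjointness. Applied to a discretization with $n=\epsilon^{-\mathcal O(k)}$ constraints, the upper bound of \cite{AKZ} gives an exponent of order $k^2/r$, while the planar lower bounds do not grow with $k$. Our lower bound follows the same general plan as theirs, namely a recursive geometric construction combined with round elimination \cite{MNSW,KNTZ}. The new ingredients are a construction with two separately shrinking scales and a protocol that matches it message by message.

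\subsection{Contributions}
Throughout, $k\ge2$ is an upper bound on $\dim\Xi^*$, and
\begin{equation}\label{eq:alpha}
m\triangleq k-1,\qquad \omega\triangleq\frac{k+1}{2k},\qquad
\beta_r\triangleq\frac1k\sum_{j=0}^{r-1}\omega^j=\frac2m(1-\omega^r),\qquad
\alpha\triangleq\frac2m\,(2r+1-\beta_r).
\end{equation}
Since $0\le\beta_r\le r$, we have $2(r+1)/m\le\alpha\le4(r+1)/m$. Table~\ref{tab:exp} lists some values. Our results are as follows.
\begin{itemize}
\item We give a deterministic protocol with $r$ feedback rounds that finds an $\epsilon$-optimal decision with $\mathcal O_{k,r}(\epsilon^{-1/\alpha}+d\log(d/\epsilon))$ bits (Theorem~\ref{thm:upper}). It needs neither smoothness nor an error bound for $\ell$.
\item We show that every randomized protocol with $r$ feedback rounds needs $\Omega_k(\epsilon^{-1/\alpha}/(r+1))$ bits, even if $g_1$ is bilinear and $\ell$ is smooth with quadratic growth (Theorem~\ref{thm:lower}). Thus every additional round gives a polynomial improvement.
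\item In fixed dimension, polylogarithmic communication is possible exactly when the number of rounds is $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ (Corollary~\ref{cor:polylog}). Moreover, a method that returns to the learning problem only $r$ times needs $\Omega_{k,r}(\epsilon^{-1/\alpha}/\log(1/\epsilon))$ oracle calls (Corollary~\ref{cor:oracle}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The optimal exponent $1/\alpha$ of $1/\epsilon$. The column $r=0$ is the entropy exponent of \cite{Bro,Dud}. For $k\le1$ no feedback is needed, since the learner can send the endpoints of $\Xi^*$.}
\label{tab:exp}
\begin{tabular}{lccccc}
\toprule
 & $r=0$ (sequential) & $r=1$ & $r=2$ & $r=3$ & $r\to\infty$\\
\midrule
$k=2$ & $1/2$ & $1/5$ & $4/33$ & $16/187$ & $\sim1/(4r)$\\
$k=3$ & $1$ & $3/8$ & $9/40$ & $27/170$ & $\sim1/(2r)$\\
$k=5$ & $2$ & $5/7$ & $50/117$ & $125/413$ & $\sim1/r$\\
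\bottomrule
\end{tabular}
\end{table}

\subsection{Motivating Example}
Consider a variant of the portfolio problem of \cite{AYH,AAS} in which the unknown parameter is the vector $\theta$ of expected returns. An analyst fits it with the loss $\ell(\theta)=\frac12\|D\theta-b\|^2+\frac12\dist(\theta,\mathcal K)^2$, where $D$ has rank $d-k$ and the convex set $\mathcal K$ collects the analyst's restrictions. Then $\dim\Xi^*\le k$. A manager holds the risk model and the sector constraints, and seeks a portfolio that performs well for all of $\Xi^*$. A single report from the analyst has to cover every portfolio that the manager might want. Our results quantify how much shorter the reports can be if the manager may ask $r$ follow-up questions.

\section{Preliminaries}\label{sec:pre}

This section fixes the problem class and the communication model. We write $\Ball$ for the Euclidean unit ball, $\sigma_K(c)=\max_{\theta\in K}\ip c\theta$ for a support function, and
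\[
\partial_u\chi(z)\triangleq\{s:\ \chi(z')\ge\chi(z)+\ip s{z'-z}-u\ \text{ for all }z'\}
\]
for the $u$-subdifferential. The letter $C$ denotes positive constants that depend only on $k$ and may change from line to line. Logarithms are natural.

\subsection{Assumptions and Definitions}
Let $F(x,\theta)\triangleq f(x)+g_1(x,\theta)+\max_y\{g_2(x,y)-h(y)\}$, and let $X$ be the decision set. The structure of $F$ is used only through the following assumption, in which the constants $1$ are a normalization.

\begin{assumption}\label{as:main}
The set $X$ is convex and compact, and $\Xi=\Ball\subset\R^d$ with $d\ge k$. The function $F:X\times\Xi\to\R$ is convex and lower semicontinuous in $x$, and concave and $1$-Lipschitz in $\theta$. The function $\ell$ is convex and continuous, and $\dim\Xi^*\le k$.
\end{assumption}

\begin{definition}\label{def:protocol}
A point $\bar x\in X$ is an \emph{$\epsilon$-solution} if $\max_{\theta\in\Xi^*}F(\bar x,\theta)\le V+\epsilon$. The \emph{learner} knows $\ell$, and the \emph{optimizer} knows $(X,F)$. A \emph{protocol with $r$ feedback rounds} consists of $2r+1$ alternating binary messages of prescribed lengths. The learner sends the first and the last one, and then the optimizer outputs $\bar x$. Local computation is free, and shared randomness is allowed. We let $\mathcal C_r(\epsilon)$ be the least total length of such a protocol that outputs an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption~\ref{as:main}.
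\end{definition}

Besides Sion's minimax theorem \cite{Sion}, we use two classical facts about a compact convex set $S\subset\R^m$; see \cite{Sch}. If $\hat z$ is the centroid of $S$ within its affine hull, then $-(S-\hat z)\subseteq m(S-\hat z)$. If $S$ has interior points, John's theorem gives a point $s_0$ and a matrix $A\succ0$ with $s_0+\frac1mA\Ball\subseteq S\subseteq s_0+A\Ball$.

\section{Proposed Method}\label{sec:method}

We first dualize the constraint $\theta\in\Xi^*$. The learner's part of the dual is positively homogeneous, so it is effectively a function of $m=k-1$ variables, whereas the optimizer's part depends on $k$ variables. The two sides then take turns in describing their functions on shrinking regions. The optimizer's messages are arranged so that any loss of accuracy caused by the extra variable also narrows the range of that variable.

\subsection{Reduction to a Fractional Problem}
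Let $Z\triangleq[-1,1]^m$.

\begin{definition}\label{def:frac}
In a \emph{fractional problem}, the optimizer holds a continuous convex function $H:\R^m\times[1,2]\to\R$ that is $6$-Lipschitz in its first argument. The learner holds a convex $2$-Lipschitz function $q:\R^m\to\R$. They satisfy $|H(0,\mu)|\le2$ and $|q(0)|\le2$, and
\begin{equation}\label{eq:frac}
v\triangleq\min_{\zeta\in\R^m,\ \mu\in[1,2]}\frac{H(\zeta,\mu)+q(\zeta)}{\mu}
\end{equation}
is attained at a point $(\zeta^*,\mu^*)\in Z\times[1,2]$. The problem is \emph{solved to accuracy $\eta$} if the optimizer knows a number $\hat v$ with $|\hat v-v|\le\eta$ and a point at which the ratio is at most $v+2\eta$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let $\epsilon\in(0,1/4]$. After receiving $Cd\log(d/\epsilon)$ bits from the learner, the optimizer can obtain an $\epsilon$-solution from the solutions of finitely many fractional problems, which can be solved in parallel. There are $2k$ problems for each $\lambda\in\{2,1,\frac12,\dots\}$ with $\lambda\ge\epsilon/(16\sqrt k)$, and they are solved to accuracy $\eta_\lambda\triangleq\min\{\frac12,\frac{\epsilon}{16\lambda}\}$.
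\end{lemma}

\begin{proof}
The function $\phi(\theta)\triangleq\min_xF(x,\theta)$ is concave and $1$-Lipschitz. By the minimax theorem,
\[
\psi(c)\triangleq\min_{x\in X}\max_{\theta\in\Xi}\{F(x,\theta)-\ip c\theta\}=\max_{\theta\in\Xi}\{\phi(\theta)-\ip c\theta\},
\]
so $\psi$ is convex. Let $J\triangleq\psi+\sigma_{\Xi^*}$. A minimizer $x$ in the definition of $\psi(c)$ satisfies $\max_{\Xi^*}F(x,\cdot)\le J(c)$. Moreover,
\[
\min_{c\in\Ball}J(c)=\max_{\theta\in\Xi,\,\theta'\in\Xi^*}\{\phi(\theta)-\|\theta-\theta'\|\}=\max_{\Xi^*}\phi=V .
\]
It therefore suffices for the optimizer to find $c$ with $J(c)\le V+\epsilon$.

The learner writes $\Xi^*=\theta_0+UK$, where $U\in\R^{d\times k}$ has orthonormal columns and $K\subseteq2\Ball\subset\R^k$. It sends $\tilde\theta,\tilde U$ with $\|\tilde\theta-\theta_0\|+2\|\tilde U-U\|\le\epsilon/4$. For $c\in\Ball$, the value $\sigma_{\Xi^*}(c)$ is then within $\epsilon/4$ of $\ip c{\tilde\theta}+\sigma_K(\tilde U^\top c)$. For $a\in\R^k$, let
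\[
\psi_1(a)\triangleq\min_{c\in\Ball}\{\psi(c)+\ip c{\tilde\theta}+2\|\tilde U^\top c-a\|\},\qquad J_1\triangleq\psi_1+\sigma_K .
\]
Both $\psi_1$ and $\sigma_K$ are convex and $2$-Lipschitz. A minimizing $c$ above satisfies $J(c)\le J_1(a)+\epsilon/4$. Conversely, if $c^*$ minimizes $J$ on $\Ball$, then $J_1(\tilde U^\top c^*)\le V+\epsilon/4$. Hence it suffices to find $a\in\R^k$ with $J_1(a)\le\min_{[-2,2]^k}J_1+\epsilon/2$.

If $\|a\|_\infty\le\epsilon/(16\sqrt k)$, then $J_1(0)\le J_1(a)+\epsilon/4$. Every other $a\in[-2,2]^k$ has the form $\lambda(\zeta,1)/\mu$ with $\lambda$ as in the statement and $(\zeta,\mu)\in Z\times[1,2]$, after one of $2k$ signed permutations of the coordinates. For each such piece, set
\[
q(\zeta)\triangleq\sigma_K(\zeta,1),\qquad
H(\zeta,\mu)\triangleq\frac\mu\lambda\Big[\psi_1\Big(\frac{\lambda(\zeta,1)}\mu\Big)-\psi_1(0)\Big]+4\dist(\zeta,Z).
\]
The first term of $H$ is a perspective, so it is convex, and it is $2$-Lipschitz in $\zeta$. Projecting $\zeta$ onto $Z$ does not increase $H+q$. Thus Definition~\ref{def:frac} applies. Its ratio is at least $(J_1(a)-J_1(0))/\lambda$, with equality when $\zeta\in Z$.

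The optimizer selects the piece with the smallest $\lambda\hat v$, or takes $a=0$ if all these numbers are positive. Since $\lambda\eta_\lambda\le\epsilon/16$, the result is within $\epsilon/4$ of the minimum of $J_1$ over the pieces and the origin.
\end{proof}

\subsection{Centers and Windows}
Fix a fractional problem and a minimizer $(\zeta^*,\mu^*)\in Z\times[1,2]$. As in Dinkelbach's method \cite{Din}, let
\[
p(\zeta)\triangleq\min_{\mu\in[1,2]}\{H(\zeta,\mu)-v\mu\},\qquad P\triangleq p+q .
\]
Then $P$ is convex, $8$-Lipschitz and nonnegative, and $P(\zeta^*)=0$. The protocol maintains a point that lies well inside a sublevel set of $P$. Let $\rho\triangleq1/(4m+2)$.

\begin{definition}\label{def:center}
A point $\zeta_0\in Z$ is a \emph{$u$-center} if $P(\zeta_0+\rho(\zeta_0-\zeta^*))\le u$. Given a $u$-center $\zeta_0$ and $\chi\in\{p,q\}$, a \emph{slope set} for $\chi$ is a compact convex set $G$ with
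\[
\partial_{2u}\chi(\zeta_0)\subseteq G\subseteq\partial_{4u}\chi(\zeta_0).
\]
We let $\chi^G$ be the supremum of the affine minorants of $\chi$ with slope in $G$, and $P^G\triangleq P-\chi+\chi^G$. A compact convex set $S\subseteq Z$ is \emph{$\delta$-good} if $P^G\le60\delta$ on $S$ and $\zeta^*=a+t(a-b)$ for some $a,b\in S$ and $t\in[0,1]$.
\end{definition}

By convexity, a $u$-center satisfies $P(\zeta_0)\le u$. Given a $\delta$-good set $S$ with centroid $\hat z$, the operation $\textsc{Recenter}(S,\delta)$ computes
\[
\zeta_0'\triangleq(1-\tau)\hat z+\tau\zeta_0,\qquad\tau\triangleq60\delta/u .
\]
It replaces $\zeta_0$ by $\zeta_0'$, rounded within $Z$ to Euclidean accuracy $\delta$, and it replaces $u$ by $200\delta$.

\begin{lemma}\label{lem:center}
Let $\zeta_0$ be a $u$-center and $G$ a slope set for $\chi\in\{p,q\}$. Then:
\begin{enumerate}[(i)]
\item $0\le P^G\le P$;
\item $|\ip{s-s'}{\zeta^*-\zeta_0}|\le9u/\rho$ for all $s,s'\in G$;
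\item if $0<\delta\le u/240$ and $S$ is $\delta$-good, then $\textsc{Recenter}(S,\delta)$ produces a $200\delta$-center.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\zeta^*$ minimizes $P$, there is $s^*\in\partial\chi(\zeta^*)$ with $-s^*\in\partial(P-\chi)(\zeta^*)$. Subtract the affine function $\chi(\zeta^*)+\ip{s^*}{\cdot-\zeta^*}$ from $\chi$, add it to the other summand, and translate $G$ by $-s^*$. This changes neither $P$ nor $P^G$. We may thus assume that $\chi$ and $P-\chi$ are both nonnegative.

(i) Since $\chi(\zeta_0)\le u$, we have $0\in G$. Hence $0\le\chi^G\le\chi$.

(ii) Every $s\in G$ satisfies $\chi(\zeta)\ge\ip s{\zeta-\zeta_0}-4u$. Taking $\zeta=\zeta^*$ and $\zeta=\zeta_0+\rho(\zeta_0-\zeta^*)$ gives $-5u/\rho\le\ip s{\zeta^*-\zeta_0}\le4u$.

(iii) We first show that, for $\tau'\in[0,1]$,
\begin{equation}\label{eq:convert}
P^G(\zeta)\le\tau'u\quad\Longrightarrow\quad P(z)\le P^G(\zeta)+\tau'u,\quad\text{where } z\triangleq(1-\tau')\zeta+\tau'\zeta_0 .
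\end{equation}
Let $l$ be an affine minorant of $\chi$. If $l(\zeta_0)\ge-u$, then the slope of $l$ lies in $\partial_{2u}\chi(\zeta_0)$, so $l\le\chi^G$ and $l(z)\le\chi^G(\zeta)+\tau'\chi(\zeta_0)$. Otherwise let $e\triangleq-l(\zeta_0)>u$. As $\chi\ge0$, the function $(u/e)l$ is a minorant of the first kind. Therefore $l(\zeta)\le(e/u)\chi^G(\zeta)\le e\tau'$, which gives $l(z)\le0$. Taking the supremum over $l$ yields $\chi(z)\le\chi^G(\zeta)+\tau'\chi(\zeta_0)$. Adding $(P-\chi)(z)\le(P-\chi)(\zeta)+\tau'(P-\chi)(\zeta_0)$ proves \eqref{eq:convert}.

Next, by the property of the centroid,
\[
\hat z-\zeta^*=-(1+t)(a-\hat z)+t(b-\hat z)\in(2m+1)(S-\hat z).
\]
Put $\tau'\triangleq(1+\rho)\tau\le1/2$. Then $\zeta\triangleq\hat z+\frac\rho{1-\tau'}(\hat z-\zeta^*)$ belongs to $S$, and
\[
\zeta_0'+\rho(\zeta_0'-\zeta^*)=(1-\tau')\zeta+\tau'\zeta_0 .
\]
By \eqref{eq:convert}, the value of $P$ at this point is at most $180\delta$. Rounding adds at most $8(1+\rho)\delta\le16\delta$.
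\end{proof}

Part (ii) tells the sender where its function has to be described. We will always have $u\le16\sqrt m$. The sender applies John's theorem to $G+u\Ball$ and obtains $(s_0,A)$, where the eigenvalues of $A$ lie in $[u,C]$. Comparing widths in the direction $\zeta^*-\zeta_0$ gives $\frac2m\|A(\zeta^*-\zeta_0)\|\le9u/\rho+4u\sqrt m$. It rounds the entries of $s_0$ and $A$ to accuracy $u/(10m)$, keeping $A$ symmetric, and then doubles $A$. For a fixed $C_0=C_0(k)\ge1$, the result satisfies
\begin{equation}\label{eq:window}
G\subseteq s_0+A\Ball,\qquad \zeta^*\in\Omega\triangleq\{\zeta\in Z:\ \|A(\zeta-\zeta_0)\|\le C_0u\}.
\end{equation}
We call $(s_0,A)$ a \emph{window} for $G$. A \emph{$\delta$-approximation} of a function on a set means a finite convex function within $\delta$ of it on that set.

\begin{lemma}\label{lem:bits}
Let $\delta\le\min\{u,1/2\}$, and suppose that the receiver knows $\zeta_0$, $u$ and a window for $G$. Consider convex functions whose values at $\zeta=\zeta_0$ are bounded by $C$ in absolute value (for $\mu\in I$ in part (ii)).
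\begin{enumerate}[(i)]
\item For a function on $\R^m$ with all subgradients in $G$, a $\delta$-approximation on $\Omega$ can be sent with $C(u/\delta)^{m/2}+C\log(1/\delta)$ bits.
\item Let $I$ and $T$ be known intervals with $|I|\le\kappa$ and $|T|=2u$. For a function on $\R^{m+1}$ with all subgradients in $G\times T$, a $\delta$-approximation on $\Omega\times I$ can be sent with $C(u/\delta)^{m/2}(1+\sqrt{\kappa u/\delta})+C\log(1/\delta)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\mu$ and $\bar t$ be the midpoints of $I$ and $T$. Subtract $\ip{s_0}{\zeta-\zeta_0}+\bar t(\mu-\bar\mu)$ from the function, and use the variables $A(\zeta-\zeta_0)/\sqrt u$ and $(\mu-\bar\mu)\sqrt{u/\kappa}$. In the first $m$ coordinates, the points of the domain and the slopes are bounded by $C_0\sqrt u$. In the last coordinate, both are bounded by $\sqrt{\kappa u}$. Send the value at the new origin to accuracy $\delta/2$, and apply Lemma~\ref{lem:entropy} with accuracy $\delta/2$. Part (i) is the same argument without $\mu$.
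\end{proof}

\subsection{The Feedback Protocol}
The protocol is stated in Algorithm~\ref{alg:main}. Its parameter $N$ is, up to constants, the length of one message. The next two lemmas describe what the receiver does with each type of message. For an estimate $\hat v$ of $v$, let $\hat p(\zeta)\triangleq\min_{\mu\in[1,2]}\{H(\zeta,\mu)-\hat v\mu\}$. All values of $\hat p-p$ lie between $v-\hat v$ and $2(v-\hat v)$.

\begin{algorithm}[t]
\caption{Protocol with $r$ feedback rounds for the fractional problem}\label{alg:main}
\begin{algorithmic}[1]
\Require $N$, $r$
\State Initialize: $\zeta_0\gets0$, $u\gets16\sqrt m$, $I\gets[1,2]$, $\kappa\gets1$, $\gamma\gets\omega^r$
\For{$j=0,\dots,r$}
\State $\delta\gets uN^{-2/m}$
\State \textbf{Learner:} $G\gets\partial_{2u}q(\zeta_0)$; send $\zeta_0$, a window, and a $\delta$-approximation $\hat q$ of $q^G$ on $\Omega$
\State \textbf{Optimizer:} find $\hat v$ and $S$ by Lemma~\ref{lem:learner}; $\textsc{Recenter}(S,\delta)$
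\State \textbf{if} $j=r$ \textbf{then return} $\hat v$, $\zeta_0$ and $\mu_0\in\argmin_{\mu\in[1,2]}\{H(\zeta_0,\mu)-\hat v\mu\}$
\State $\bar M\gets$ the least power of two that is at least $(\kappa^{m/2}N)^{1/k}$
\State $\delta_M\gets u\,(M^{1-\gamma}\bar M^{\gamma}/N)^{2/m}$ for $M=1,2,4,\dots,\bar M$
\State \textbf{Optimizer:} $G\gets\partial_{3u}\hat p(\zeta_0)$; send $\zeta_0$, $\hat v$, a window, and
\Statex\hspace{3em}(a) for each $M$, $\delta_M$-approximations of $H^G(\cdot,\mu)$ on $\Omega$ at the $M+1$ points $\mu$
\Statex\hspace{4.7em}that divide $I$ into $M$ equal parts,
\Statex\hspace{3em}(b) a $\delta_{\bar M}$-approximation of $H^G$ on $\Omega\times I$
\State \textbf{Learner:} find $M$, $S$ and $I'$ by Lemma~\ref{lem:optimizer}; $\textsc{Recenter}(S,\delta_M)$
\State $I\gets I'$, $\kappa\gets\min\{1,8\kappa/M\}$ \Comment{$M$ and $I'$ are reported in the next message}
\EndFor
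\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:learner}
Suppose that $\zeta_0$ is a $u$-center. From the learner's message, the optimizer can find a $\delta$-good set $S$ and an integer multiple $\hat v$ of $\delta$ with $|\hat v-v|\le2\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:center}(i) and \eqref{eq:window}, the minimum of $(H+q^G)/\mu$ over $\Omega\times[1,2]$ equals $v$. Let $\hat v$ be the rounded minimum of $(H+\hat q)/\mu$ over this set. Then $|\hat v-v|\le2\delta$, and so $|\hat p+\hat q-P^G|\le5\delta$ on $\Omega$. The set $S\triangleq\{\zeta\in\Omega:\hat p(\zeta)+\hat q(\zeta)\le5\delta\}$ contains $\zeta^*$, and $P^G\le10\delta$ on it.
\end{proof}

After recentering we have $|\hat v-v|\le u$. The oscillation of $\hat p-p$ is then at most $u$, so $G=\partial_{3u}\hat p(\zeta_0)$ is a slope set for $p$. Let $T\triangleq[\hat v-u,\hat v+u]$. The function $H^G$ in Algorithm~\ref{alg:main} is the supremum of the affine functions on $\R^{m+1}$ that have slope in $G\times T$ and minorize $H$ on $\R^m\times[1,2]$. It is finite and convex, and its subgradients lie in $G\times T$. If $l$ is an affine minorant of $p$, then $l(\zeta)+v\mu$ minorizes $H$. Since $v\in T$ and $H^G\le H$, it follows that
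\begin{equation}\label{eq:W}
W(\zeta,\mu)\triangleq H^G(\zeta,\mu)+q(\zeta)-v\mu\ \ge\ P^G(\zeta)\ \ge\ 0,\qquad W(\zeta^*,\mu^*)=0 .
\end{equation}
The inequalities $-p\le q^G\le q$ and $v\mu-q\le H^G\le H$ give the bounds on values required in Lemma~\ref{lem:bits}.

The following lemma is the central step. A small $M$ gives high accuracy, while a large $M$ gives a short interval for $\mu^*$.

\begin{lemma}\label{lem:optimizer}
Suppose that $\zeta_0$ is a $u$-center, $|\hat v-v|\le u$, $\mu^*\in I$ and $|I|\le\kappa$. From the optimizer's message, the learner can find $M\in\{1,2,4,\dots,\bar M\}$, a $\delta_M$-good set $S$, and an interval $I'\subseteq I$ with $\mu^*\in I'$ and $|I'|\le8\kappa/M$. The endpoints of $I'$ are distinct grid points.
\end{lemma}

\begin{proof}
Let $R(\mu)\triangleq\min_{\zeta\in\Omega}(H^G(\zeta,\mu)+q(\zeta))/\mu$, so that $R\ge v$. Suppose that $b$ attains $R(\mu)$, and let $(a,\mu')\triangleq t(b,\mu)+(1-t)(\zeta^*,\mu^*)$ with $t\in[0,1]$. By the convexity of $W$ and \eqref{eq:W},
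\begin{equation}\label{eq:contract}
R(\mu')-v\le\frac{W(a,\mu')}{\mu'}\le\frac{t\mu}{\mu'}\,(R(\mu)-v),\qquad \frac{t\mu}{\mu'}\le\frac{2t}{1+t}.
\end{equation}
In particular, $R$ does not increase as $\mu$ moves toward $\mu^*$.

Fix a level $M$, and write $\delta=\delta_M$. Let $\mu_0<\dots<\mu_M$ be its grid, with spacing $\Delta=|I|/M$, and let $\hat H_l$ be the approximation of $H^G(\cdot,\mu_l)$. The learner computes $\hat R_l\triangleq\min_\Omega(\hat H_l+q)/\mu_l$, which is within $\delta$ of $R(\mu_l)$. Let $i$ minimize $\hat R_l$. Call the level \emph{flat} if some $i'\in\{i-2,i+2\}\cap\{0,\dots,M\}$ satisfies $\hat R_{i'}\le\hat R_i+2\delta$.

\emph{A level that is not flat localizes $\mu^*$.} In this case $R(\mu_{i\pm2})>R(\mu_i)$ whenever the index exists. Hence $\mu_{i\pm2}$ does not lie between $\mu_i$ and $\mu^*$, and $\mu^*\in I\cap[\mu_i-2\Delta,\mu_i+2\Delta]$.

\emph{A flat level yields a $\delta$-good set.} Let $\mu$ be whichever of $\mu_i,\mu_{i'}$ is farther from $\mu^*$, so that $|\mu-\mu^*|\ge\Delta$. Let $\mu'$ be the last grid point on the segment from $\mu$ to $\mu^*$. Then $\mu'=t\mu+(1-t)\mu^*$ with $t\le1/2$. Flatness and the choice of $i$ give
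\[
R(\mu)\le\hat R_i+3\delta\le R(\mu')+4\delta .
\]
By \eqref{eq:contract}, $R(\mu')-v\le\frac23(R(\mu)-v)$. Therefore $R(\mu)\le v+12\delta$ and $v-\delta\le\hat R_i\le v+13\delta$. Define
\[
S\triangleq\conv\bigcup_{l=0}^M\big\{\zeta\in\Omega:\ (\hat H_l(\zeta)+q(\zeta))/\mu_l\le\hat R_i+14\delta\big\}.
\]
On the $l$-th set we have $W(\zeta,\mu_l)/\mu_l\le28\delta$. By \eqref{eq:W} and convexity, $P^G\le56\delta$ on $S$. At the points $(b,\mu)$ and $(a,\mu')$ of \eqref{eq:contract}, the approximate ratio is at most $v+13\delta\le\hat R_i+14\delta$, so $a,b\in S$. Finally, $\zeta^*=a+\frac t{1-t}(a-b)$ and $\frac t{1-t}\le1$.

The level $M=1$ is never flat. If some level is flat, the learner takes the first flat level $M$, together with its set $S$ and the interval given by level $M/2$.

Otherwise it takes $M=\bar M$ and the interval given by that level. It then uses part (b) of the message to approximate $(H^G+q)/\mu$ on $\Omega\times I$ within $\delta=\delta_{\bar M}$. Let $S$ be the convex hull of the $\zeta$-components of the points at which this approximation is within $2\delta$ of its minimum. These points include $(\zeta^*,\mu^*)$ and satisfy $W\le8\delta$, so $S$ is $\delta$-good.
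\end{proof}

We can now bound the communication.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:main} holds. For all $r\ge0$ and $\epsilon\in(0,1/4]$,
\[
\mathcal C_r(\epsilon)\le Cd\log(d/\epsilon)+\min\{C_{k,r},\,C\log^3(1/\epsilon)\}\;\epsilon^{-1/\alpha},
\]
where $C_{k,r}$ depends only on $k$ and $r$. The bound is attained by a deterministic protocol.
\end{theorem}

\begin{proof}
We first analyze Algorithm~\ref{alg:main} on one fractional problem.

\emph{Correctness.} We claim that $N^{-2/m}\le\kappa\le1$ throughout. This holds initially. If it holds at the start of a round, then $\kappa^{m/2}N\ge1$, so
\begin{equation}\label{eq:Mbar}
(\kappa^{m/2}N)^{1/k}\le\bar M\le2(\kappa^{m/2}N)^{1/k}\le2N^{1/k}.
\end{equation}
Since $1-\omega=m/(2k)$, we get $8\kappa/M\ge\kappa^\omega N^{-1/k}\ge N^{-2/m}$, which proves the claim. By \eqref{eq:Mbar}, all of $\delta$ and $\delta_M$ are at most $u/240$ once $N\ge C$. The origin is a $16\sqrt m$-center because $P$ is $8$-Lipschitz. Lemmas~\ref{lem:center}, \ref{lem:learner} and \ref{lem:optimizer} now show by induction that $\zeta_0$ is always a $u$-center, that $\mu^*\in I$, and that $|I|\le\kappa$. At termination, $|\hat v-v|\le u$ and
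\[
H(\zeta_0,\mu_0)+q(\zeta_0)-v\mu_0\le P(\zeta_0)+|\hat v-v|\le2u .
\]
So the problem is solved to the final accuracy $u$.

\emph{Accuracy.} Let $M_j$ and $\bar M_j$ be the values in the $j$-th feedback round, $j=1,\dots,r$. Put $\pi_j\triangleq\sum_{i\le j}\log M_i$ and $e_j\triangleq\log(\bar M_j/M_j)\ge0$. At the start of round $j$ we have $\log\kappa\le(j-1)\log8-\pi_{j-1}$. Thus \eqref{eq:Mbar} gives
\[
\pi_j=\pi_{j-1}+\log\bar M_j-e_j\le\omega\pi_{j-1}+\tfrac1k\log N-e_j+j\log8 .
\]
Unrolling this recursion and using $\gamma\le\omega^{r-j}$, we obtain $\pi_r+\gamma\sum_je_j\le\beta_r\log N+Cr$. The final accuracy is therefore
\[
u=16\sqrt m\cdot200^{2r+1}N^{-2(2r+1)/m}\exp\Big(\frac2m\Big(\pi_r+\gamma\sum_{j=1}^re_j\Big)\Big)\le C^{r+1}N^{-\alpha}.
\]
Since $\alpha\ge2(r+1)/m$, the choice $N=\lceil C\eta^{-1/\alpha}\rceil$ achieves any accuracy $\eta\le1/2$.

\emph{Message lengths.} Every tolerance used is at least $N^{-2(2r+1)/m}$. Hence each rounded number takes at most $\Lambda\triangleq C(r+1)\log N$ bits. By Lemma~\ref{lem:bits}, a message of the learner takes $C(N+\Lambda)$ bits. Part (a) of a message of the optimizer takes
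\[
\sum_M C(M+1)\Big(\frac NM\Big(\frac M{\bar M}\Big)^{\gamma}+\Lambda\Big)\le CN\min\{1/\gamma,\log N\}+CN^{1/k}\Lambda
\]
bits. For part (b), \eqref{eq:Mbar} gives $\sqrt{\kappa u/\delta_{\bar M}}=(\kappa^{m/2}N/\bar M)^{1/m}\le\bar M$, while $(u/\delta_{\bar M})^{m/2}=N/\bar M$. So this part takes $C(N+\Lambda)$ bits. We pad all messages to these lengths.

\emph{Summation.} For fixed $r$, one fractional problem costs $\mathcal O_{k,r}(\eta^{-1/\alpha})$ bits. In Lemma~\ref{lem:reduce} we have $1/\eta_\lambda\le C\lambda/\epsilon$, so the sum over $\lambda$ is geometric and equals $\mathcal O_{k,r}(\epsilon^{-1/\alpha})$. The preliminary bits of that lemma join the first message.

If $r\le\lceil\log(1/\epsilon)\rceil$, then $(r+1)\log N\le C\log(1/\epsilon)$. Each of the at most $C\log(1/\epsilon)$ fractional problems then costs $C\epsilon^{-1/\alpha}\log^2(1/\epsilon)$ bits. For larger $r$, we use only $\lceil\log(1/\epsilon)\rceil$ rounds, for which the power of $1/\epsilon$ is bounded by $C$.
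\end{proof}

\begin{remark}\label{rem:exponent}
The proof explains the formula for $\alpha$. Each message of the learner reduces the error by a factor $N^{2/(k-1)}$. In the worst case, the $j$-th message of the optimizer reduces it by $N^{\frac2{k-1}(1-\omega^{j-1}/k)}$. For $j=1$ this is $N^{2/k}$, the rate for a convex function of $k$ variables. As the magnitude of the multiplier becomes known, the rate approaches the one for $k-1$ variables.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section, we show that the exponent in Theorem~\ref{thm:upper} is optimal, including its geometric term. The hard instances encode a path in a tree whose steps are chosen alternately by the optimizer and the learner. The optimizer chooses a step by tilting its function. The learner can both tilt its function and shift it by a constant, and a shift moves the optimal $\mu$. The size of the available shifts is limited, and this limit produces the same recursion as in the upper bound.

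\begin{theorem}\label{thm:lower}
There is $c_k>0$ such that, for all $d\ge k$, $r\ge0$ and $\epsilon\in(0,1/4]$,
\[
\mathcal C_r(\epsilon)\ge\frac{c_k\,\epsilon^{-1/\alpha}}{r+1}-1 .
\]
This holds even for instances in which $X$ is a fixed polytope in $\R^k$, $g_1$ is bilinear, $g_2$ is biaffine, $f$ and $h$ are indicator functions, and $\ell=\frac12\dist(\cdot,\Xi^*)^2$.
\end{theorem}

\begin{proof}
We use only the first $k$ coordinates of $\theta$, so we may take $d=k$. Fix an integer $N\ge1$, and let $L\triangleq2r+2$ and $B\triangleq100k$.

\emph{Step 1: scales.} Let $a_0=\kappa_0=1$. For $1\le t<L$, define
\[
M_t\triangleq\begin{cases}1,&t\text{ odd},\\ \max\{1,\lfloor(\kappa_{t-1}^{m/2}N)^{1/k}\rfloor\},&t\text{ even},\end{cases}
\qquad n_t\triangleq\lceil(N/M_t)^{1/m}\rceil ,
\]
and let $M_L\triangleq1$ and $n_L\triangleq2$. For $1\le t\le L$, the scales are
\[
a_t\triangleq\frac{a_{t-1}}{Bn_t},\qquad\kappa_t\triangleq\frac{\kappa_{t-1}}{BM_t}.
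\]
If $M_t>1$, then $M_t^m\le\kappa_{t-1}^{m/2}N/M_t\le\kappa_{t-1}^{m/2}n_t^m$. That is,
\begin{equation}\label{eq:budget}
M_t=1\qquad\text{or}\qquad M_t^2\le\kappa_{t-1}n_t^2 .
\end{equation}
In particular $M_t\le n_t$, so the norms $\|(\zeta,\mu)\|_t^2\triangleq\|\zeta\|^2+(a_t/\kappa_t)^2\mu^2$ are nonincreasing in $t$.

Let $\pi_j\triangleq\sum_{i\le j}\log M_{2i}$. Since $\log\kappa_{2j-1}=-(2j-1)\log B-\pi_{j-1}$, we have $\pi_j\ge\omega\pi_{j-1}+\frac1k\log N-Cj$ for $1\le j\le r$. Hence $\pi_r\ge\beta_r\log N-Cr$. Together with $n_t\le2(N/M_t)^{1/m}$ for $t<L$, this gives
\begin{equation}\label{eq:aL}
a_L^2\ge C^{-(r+1)}N^{-\alpha}.
\end{equation}

\emph{Step 2: the tree.} Consider the tree of depth $L$ in which the children of a node of depth $t-1$ are labeled by
\[
(i_t,j_t)\in\{0,\dots,n_t-1\}^m\times\{0,\dots,M_t-1\}.
\]
There are at least $N$ labels at each level $t<L$. Every internal node points to one of its children. The pointers into odd levels belong to the optimizer, and those into even levels belong to the learner. Let $\mathcal W_O$ be the set of leaves whose path follows the pointers at all odd levels, and define $\mathcal W_L$ likewise for the even levels. These two sets have exactly one common leaf $w^*$.

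For a leaf $w$ with labels $(i_t,j_t)$, define
\[
\Delta^w_t\triangleq(a_ti_t,\kappa_tj_t),\qquad z_t^w=(\zeta_t^w,\mu_t^w)\triangleq(0,1)+\sum_{l\le t}\Delta_l^w ,
\]
and the affine functions
\[
E_t^w(z)\triangleq\|z-z_{t-1}^w\|_t^2-\|z-z_t^w\|_t^2,\qquad E^w\triangleq\sum_{t=1}^L(-1)^tE_t^w .
\]
For $0\le l<t$, we have $a_tn_t\le a_lB^{l-t}$ and $\kappa_tM_t\le\kappa_lB^{l-t}$. Therefore
\begin{equation}\label{eq:incr}
\|\Delta_t^w\|_l\le\sqrt k\,a_lB^{l-t},\qquad \|z_t^w-z_l^w\|_l\le\frac{a_l}4,\qquad
|E_t^w(z)|\le\sqrt k\,a_lB^{l-t}\big(2\|z-z_{t-1}^w\|_l+a_l\big).
\end{equation}
The slope of $E_t^w$ in $\mu$ is zero if $M_t=1$. In general, \eqref{eq:budget} gives
\begin{equation}\label{eq:slope}
0\le\partial_\mu E_t^w=\frac{2a_t^2j_t}{\kappa_t}\le\frac{2a_{t-1}^2}B .
\end{equation}

\emph{Step 3: the instance.} Write $E^w(\zeta,\mu)=T_w\mu-\ip{\theta_w}{(\zeta,1)}$ with $T_w\in\R$ and $\theta_w\in\R^k$. By \eqref{eq:incr} with $l=0$, we have $\|\theta_w\|\le14\sqrt k/B\le1$ and $z_L^w\in[0,1]^m\times[1,2]$. The learner receives
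\[
\Xi^*\triangleq\conv\{\theta_w:w\in\mathcal W_L\},\qquad\ell\triangleq\tfrac12\dist(\cdot,\Xi^*)^2 .
\]
Thus $q(\zeta)\triangleq\sigma_{\Xi^*}(\zeta,1)=\max_{w\in\mathcal W_L}\{-E^w(\zeta,0)\}$. The optimizer receives
\[
H(\zeta,\mu)\triangleq\max_{w\in\mathcal W_O}\Big\{E^w(\zeta,\mu)+\frac{a_L}B\|\zeta-\zeta_L^w\|_\infty\Big\}.
\]
Let $X$ be the polytope of the points $x=(\zeta,1)/\mu$ with $(\zeta,\mu)\in[0,1]^m\times[1,2]$, and let
\[
\sqrt k\,F(x,\theta)\triangleq\ip x\theta+H(\zeta,\mu)/\mu .
\]
An affine function of $(\zeta,\mu)$ divided by $\mu$ is an affine function of $x$. So $H/\mu$ is a maximum of finitely many affine functions of $x$, that is, the maximum of a biaffine function over $y$ in a simplex. Hence $F$ has the stated form. Assumption~\ref{as:main} holds because $\|x\|\le\sqrt k$, and $\sqrt k\max_{\Xi^*}F(x,\cdot)=(H+q)/\mu$.

\emph{Step 4: the optimal decision.} Let $z^*=(\zeta^*,\mu^*)\triangleq z_L^{w^*}$. We claim that $w^*$ attains the maxima that define $H(z^*)$ and $q(\zeta^*)$. Let $w\ne w^*$ be a leaf whose path first differs from that of $w^*$ at level $l$. Let $D\ge1$ be the Euclidean distance between the two labels at that level. The terms $E_t^w$ and $E_t^{w^*}$ agree for $t<l$. Since $\|z_l^w-z_l^{w^*}\|_l=Da_l$ and $\|z^*-z_l^{w^*}\|_l\le a_l/4$,
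\begin{equation}\label{eq:margin}
E_l^{w^*}(z^*)-E_l^w(z^*)=\|z^*-z_l^w\|_l^2-\|z^*-z_l^{w^*}\|_l^2\ge Da_l^2/2 .
\end{equation}
For $w'\in\{w,w^*\}$ and $t\ge l$, we have $\|z^*-z_t^{w'}\|_l\le2Da_l$. Hence \eqref{eq:incr} and \eqref{eq:slope} yield
\[
\sum_{t>l}|E_t^{w'}(z^*)|\le\frac{10\sqrt kDa_l^2}B,\qquad
\sum_{t>l}|E_t^{w'}(\zeta^*,0)|\le\frac{18\sqrt kDa_l^2}B,\qquad
\frac{a_L}B\|\zeta^*-\zeta_L^w\|_\infty\le\frac{2Da_l^2}B .
\]
As $B=100k$, the margin in \eqref{eq:margin} exceeds $(36\sqrt k+2)Da_l^2/B$. If $w\in\mathcal W_O$, then $l$ is even, and so $w^*$ beats $w$ in the maximum defining $H(z^*)$. If $w\in\mathcal W_L$, then $l$ is odd. In this case the terms of level $l$ do not depend on $\mu$, so \eqref{eq:margin} also holds at $(\zeta^*,0)$, and $-E^{w^*}(\zeta^*,0)\ge-E^w(\zeta^*,0)$. This proves the claim.

Keeping only $w^*$ in both maxima, we obtain
\[
H(\zeta,\mu)+q(\zeta)\ge T_{w^*}\mu+\frac{a_L}B\|\zeta-\zeta^*\|_\infty ,
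\]
and by the claim, equality holds at $z^*$. Therefore $\sqrt k\,V=T_{w^*}$, and every $\epsilon$-solution satisfies $\|\zeta-\zeta^*\|_\infty\le2B\sqrt k\,\epsilon/a_L$.

\emph{Step 5: decoding.} Suppose that $\epsilon<a_L^2/(8B\sqrt k)$. Then every $\epsilon$-solution has $\|\zeta-\zeta^*\|_\infty<a_L/4$. By \eqref{eq:incr}, distinct sequences $(i_1,\dots,i_L)$ give points $\zeta_L^w$ at $\ell_\infty$-distance at least $a_L/2$. An $\epsilon$-solution thus reveals the last label of $w^*$. For a protocol with $b$ bits, Lemma~\ref{lem:pointer} gives
\[
\frac23\le\frac12+\sqrt{\frac{(2r+1)b}{2N}},\qquad\text{that is,}\qquad b\ge\frac N{18(2r+1)} .
\]
By \eqref{eq:aL} and $\alpha\ge2(r+1)/m$, the condition on $\epsilon$ holds for $N=\lfloor\epsilon^{-1/\alpha}/C\rfloor$ with a sufficiently large $C$. If this number is zero, the asserted bound is trivial.
\end{proof}

\begin{corollary}\label{cor:polylog}
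Fix $d\ge k\ge2$. For each fixed $r$, we have $\mathcal C_r(\epsilon)=\Theta(\epsilon^{-1/\alpha})$ as $\epsilon\to0$. If $r$ depends on $\epsilon$, then $\mathcal C_r(\epsilon)\le\log^{\mathcal O(1)}(1/\epsilon)$ if and only if $r=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and \ref{thm:lower}. For $r\le\log(1/\epsilon)$, the same theorems show that $\mathcal C_r(\epsilon)$ is polylogarithmic exactly when $\epsilon^{-1/\alpha}$ is, and $\alpha=\Theta(r+1)$. For larger $r$, Theorem~\ref{thm:upper} gives a polylogarithmic bound.
\end{proof}

The lower bound also applies to algorithms that run on a single machine. Suppose that a \emph{learning oracle}, given $\theta$, returns $\ell(\theta)$, $\nabla\ell(\theta)$ and the projection of $\theta$ onto $\Xi^*$. Suppose that an \emph{optimization oracle}, given $(x,\theta)$, returns $F(x,\theta)$, a subgradient in $x$, a supergradient in $\theta$, and an exact minimizer of $F(\cdot,\theta)$. The algorithm must succeed for every valid choice of answers.

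\begin{corollary}\label{cor:oracle}
Consider a randomized algorithm that runs in $r+1$ stages, each consisting of adaptive calls to the learning oracle followed by adaptive calls to the optimization oracle. If it finds an $\epsilon$-solution with probability at least $2/3$ on all the instances of Theorem~\ref{thm:lower}, then it makes $\Omega_{k,r}(\epsilon^{-1/\alpha}/\log(1/\epsilon))$ calls in the worst case.
\end{corollary}

\begin{proof}
The points $\theta_w$ and the possible affine pieces of $H/\mu$ form lists of length at most $(CN)^L$ that do not depend on the pointers. By Carath\'eodory's theorem, a projection onto $\Xi^*$ is also the projection onto the hull of at most $k+1$ of the points $\theta_w$. Their indices determine the answer of the learning oracle.

Let the optimization oracle use the first active affine piece and return the lexicographically smallest minimizer. That minimizer is determined by a basis of a linear program in $k+1$ variables, so at most $k+2$ indices determine the whole answer.

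The learner and the optimizer can therefore simulate an algorithm with $Q$ calls, using shared randomness and sending these indices after each block of calls. The last block need not be sent. This is a protocol with $r$ feedback rounds and $\mathcal O_{k,r}(Q\log(1/\epsilon))$ bits, and the proof of Theorem~\ref{thm:lower} applies to it.
\end{proof}

\section{Conclusion}
We determined the tradeoff between feedback and communication for pessimistic misspecified SP problems whose learning solution set has a fixed dimension. When this set is a point or a segment, one short report from the learner is enough. From dimension two on, every fixed number of feedback rounds leaves a polynomial cost, with the exponent given by \eqref{eq:alpha}. In this sense, multiple learning solutions make the interleaving of learning and optimization necessary.

The results have two limitations. The constants depend on $k$, and we have not tried to optimize them. Also, the upper bound counts bits and not local work, so we have not proved that the oracle bound of Corollary~\ref{cor:oracle} is attained.

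\appendix
\section{Supporting Lemmas}

Both lemmas use standard techniques, and we include their proofs for completeness. The first is an anisotropic form of Bronshtein's entropy bound \cite{Bro}. It is proved with the grid encoding of Kolmogorov and Tikhomirov \cite{KT}.

\begin{lemma}\label{lem:entropy}
Let $n\le k$ and $Q=\prod_{i=1}^n[-L_i,L_i]$. Consider the convex functions $g:\R^n\to\R$ with $g(0)=0$ and all subgradients in $Q$. Each of them can be encoded with $C\prod_i(1+L_i/\sqrt\delta)$ bits, in such a way that two functions with the same code differ by at most $\delta$ on $Q$.
\end{lemma}

\begin{proof}
The Moreau envelope $e(y)\triangleq\min_z\{g(z)+\frac12\|y-z\|^2\}$ has a $1$-Lipschitz gradient with values in $Q$. For $z\in Q$,
\[
g(z)=\max_{y\in2Q}\{e(y)-\tfrac12\|y-z\|^2\},
\]
where the maximum is attained at $y=z+s$ with $s\in\partial g(z)$. It therefore suffices to determine $e$ within $\delta$ on $2Q$.

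At each point of the grid $\Delta\mathbb Z^n\cap2Q$, record $e/\Delta^2$ and $\nabla e/\Delta$, rounded to integers. Every point of $2Q$ is within $\sqrt n\Delta$ of the grid. By Taylor's inequality, two envelopes with the same records differ by at most $C\Delta^2$ on $2Q$, and we choose $\Delta$ so that this equals $\delta$. The grid has at most $\prod_i(1+4L_i/\Delta)$ points. Given the record at one point, the same inequality and the Lipschitz property leave at most $C$ possible records at a neighboring point. So the records can be encoded along a spanning tree with $C$ bits each. At the origin, $\nabla e(0)\in Q$ and $-\frac12\sum_iL_i^2\le e(0)\le0$. That record takes $C\sum_i\log(2+L_i/\Delta)$ bits, which is within the stated bound.
\end{proof}

The second lemma is the round elimination bound for pointer jumping on a tree \cite{MNSW,KNTZ}.

\begin{lemma}\label{lem:pointer}
Consider a tree of depth $L$ in which nodes of equal depth have equally many children. Suppose that this number is at least $N$ at depths below $L-1$, and at least $2$ at depth $L-1$. Each internal node has an independent, uniformly random pointer to a child, and two parties own the pointers at alternate depths. They exchange $L-1$ alternating messages of total length $b$, starting with the party that does not own the root. The party that does not own depth $L-1$ then guesses the last pointer on the path from the root. The guess is correct with probability at most $\frac12+\sqrt{(L-1)b/(2N)}$.
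\end{lemma}

\begin{proof}
Let $b_1,\dots,b_{L-1}$ be the message lengths. We prove the bound $\frac12+\sum_t\sqrt{b_t/(2N)}$ by induction on $L$, and the lemma then follows from the Cauchy--Schwarz inequality. For $L=1$, the guess is independent of the pointer.

Let $L\ge2$. By averaging, we may assume that the protocol is deterministic. The input of the first speaker consists of independent parts $Y_1,\dots,Y_n$, one for each of the $n\ge N$ subtrees of the root. Its message $\Pi$ satisfies $\sum_iI(Y_i;\Pi)\le b_1$. By Pinsker's and Jensen's inequalities, the total variation distance between the law of $(Y_i,\Pi)$ and the product of its marginals is at most $\sqrt{b_1/(2N)}$ on average over $i$.

Given an instance of depth $L-1$, the parties use shared randomness to draw a uniform $i$ and an independent copy of $\Pi$. They place the instance in subtree $i$. The owner of the root points to $i$ and draws its pointers in the other subtrees uniformly. The first speaker draws its remaining pointers from their conditional law given $(Y_i,\Pi)$, or arbitrarily if this pair has probability zero. They then run the protocol from its second message on. The joint law of the inputs and the first message is within $\sqrt{b_1/(2N)}$ of the original law. So the success probability drops by at most this amount, and the induction hypothesis applies.
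\end{proof}

\end{document}
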